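# Exact minimax bounds for the extreme value index of right-censored data under second-order bounds on the observed tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brahimi, Meraghni, Necir and Soltane estimate the extreme value index $\gamma_1$ of randomly right-censored heavy-tailed data under second-order conditions on two observable tails, that of all the observations and that of the uncensored ones. We determine the best accuracy that conditions of this kind allow. We bound the von Mises remainders of the two tails by known regularly varying functions, with indices $\nu,\nu_1\le0$ and with a ratio converging in $[0,\infty]$, and we keep the proportion $p$ of uncensored extremes away from zero. Over this class we find, with its exact constant, the shortest fixed length of an equal-tailed confidence interval for $\log\gamma_1$. If both indices are negative, the bound is approached by combining log-spacings with running proportions of uncensored data, and no asymptotically linear estimator of Kaplan–Meier type attains it. If an index is zero, the length is given by an integral of the two bounds, and uniform consistency is impossible when this integral diverges. Finally, under the original assumptions and when $\nu$ and $\nu_1$ differ in a known direction, explicit estimators reduce the usual asymptotic variance $\gamma_1^2/p$ to $(1-p)\gamma_1^2/p$ or $(1-p)\gamma_1^2$.

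**Keywords:** Extreme value index; Heavy tails; Minimax bound; Random censoring; Second-order condition.

## 1. Introduction

Consider $n$ independent copies $(Z_i,\delta_i)$ of $Z:=\min(X,Y)$ and $\delta:=\mathbf 1\{X\le Y\}$, where $X$ and $Y$ are independent and non-negative, with continuous distribution functions $F$ and $G$. We suppose that both tails are regularly varying:
$$\overline F\in\mathcal{RV}_{(-1/\gamma_1)},\qquad \overline G\in\mathcal{RV}_{(-1/\gamma_2)},\qquad \gamma_1,\gamma_2>0.\tag{1.1}$$
The data are described by $\overline H(t):=\mathbb P(Z>t)$ and $\overline H^{(1)}(t):=\mathbb P(Z>t,\delta=1)$. Both functions belong to $\mathcal{RV}_{(-1/\gamma)}$, where $1/\gamma:=1/\gamma_1+1/\gamma_2$, and $\overline H^{(1)}/\overline H$ tends to $p:=\gamma/\gamma_1$ (Brahimi et al., 2015, Lemma 4.1). We put $q:=1-p$.

Write $Z_{1:n}\le\dots\le Z_{n:n}$ for the order statistics and $\delta_{[i:n]}$ for their indicators. Hill's estimator and the running proportion of uncensored data are
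$$\widehat\gamma^{(H)}_k:=\frac1k\sum_{i=1}^k\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}},\qquad \widehat p_k:=\frac1k\sum_{i=1}^k\delta_{[n-i+1:n]}.$$
The adapted Hill estimator $\widehat\gamma^{(H)}_k/\widehat p_k$ of the extreme value index (EVI) $\gamma_1$ has asymptotic variance $\gamma_1^2/p$ (Beirlant et al., 2007; Einmahl et al., 2008). Most later proposals are functionals of the Kaplan–Meier or Nelson–Aalen estimator; see Worms and Worms (2014), Beirlant et al. (2019), Bladt and Rodionov (2023) and Necir et al. (2026). To our knowledge, none of them has a smaller variance for the same $k$.

Brahimi et al. (2018) depart from this line of work in two ways. First, their second-order conditions concern $\overline H$ and $\overline H^{(1)}$ instead of $\overline F$ and $\overline G$. Write $\overline H\in2\mathcal{RV}_{(-1/\gamma,\nu)}(A)$ when
$$\frac{\overline H(tx)/\overline H(t)-x^{-1/\gamma}}{A(t)}\to x^{-1/\gamma}\,\frac{x^{\nu/\gamma}-1}{\nu\gamma},\qquad x>0,\quad t\to\infty.$$
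Here $\nu\le0$, the function $A$ tends to zero with an ultimately constant sign, $|A|\in\mathcal{RV}_{(\nu/\gamma)}$, and the last fraction is read as $\log x$ if $\nu=0$. With $U_H$ the tail quantile function of $Z$, $h:=U_H(n/k)$ and $A_2:=\overline H^{(1)}/\overline H-p$, they assume
$$\overline H\in2\mathcal{RV}_{(-1/\gamma,\nu)}(A),\quad \overline H^{(1)}\in2\mathcal{RV}_{(-1/\gamma,\nu_1)}(A_1),\quad \sqrt k\,(|A|+|A_1|+|A_2|)(h)=O(1).\tag{1.2}$$
The parameters $\nu$ and $\nu_1$ may differ, and may vanish. Second, their estimator uses all the running proportions:
$$\frac1k\sum_{i=1}^{k-1}\frac{\log(Z_{n-i:n}/Z_{n-k:n})}{\widehat p_i+1/k}.\tag{1.3}$$
They state that it is asymptotically normal with variance $(9-8p)\gamma_1^2/p$ (see, however, Remark 2.3).

We ask how accurate any estimator can be under conditions of the type (1.2). Such conditions link the second-order behaviour of $G$ to that of $F$. As a result, the censored values carry information on $\gamma_1$ which the Kaplan–Meier estimator does not use, and suitably weighted running proportions recover it.

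The closest earlier bounds are for complete data. Hall and Welsh (1984) and Drees (1998) obtained optimal rates, and Drees (2001) bounded the minimax risk and the length of confidence intervals through a white noise limit. We borrow that local approach. We also use the duality between linear estimators and hardest two-point problems, due to Donoho (1994), which is known to be exact for one-sided confidence bounds (Armstrong and Kolesár, 2018). That a link between $F$ and $G$ can make the Kaplan–Meier estimator inefficient is familiar from the Koziol–Green model (Cheng and Lin, 1987). Here no such equation between $F$ and $G$ is imposed.

### 1.1. Formulating the problem and constructing the estimators

A minimax statement requires a uniform version of (1.2). Fix $p_0\in(0,1)$, $q_0:=1-p_0$ and $v_0>1$. Let $B\in\mathcal{RV}_{(\nu)}$ and $B_1\in\mathcal{RV}_{(\nu_1)}$ be positive, continuous, non-increasing functions on $[1,\infty)$ that tend to zero.

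Let $\mathcal M$ be the set of pairs $(F,G)$ satisfying (1.1) with $p>p_0$, for which $\overline H$ is absolutely continuous on $\{t:\overline H(t)<1/v_0\}$ and, almost everywhere on this set,
$$\left|1+\gamma\,\frac{d\log\overline H(t)}{d\log t}\right|\le B\left(\frac1{\overline H(t)}\right),\qquad\left|1+\gamma\,\frac{d\log\overline H^{(1)}(t)}{d\log t}\right|\le B_1\left(\frac1{\overline H(t)}\right).\tag{1.4}$$
The index $\gamma$ and the scale of the data are unrestricted.

Fix $\alpha\in(0,1/2)$ and let $z:=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. For an estimator $\widehat\gamma_1$, let $R_n(\widehat\gamma_1)$ be the infimum of those $r\ge0$ for which
$$\mathbb P(\widehat\gamma_1>e^{r}\gamma_1)\le\alpha\quad\text{and}\quad\mathbb P(\widehat\gamma_1<e^{-r}\gamma_1)\le\alpha\qquad\text{for all }(F,G)\in\mathcal M.\tag{1.5}$$
This is the half-length of an equal-tailed confidence interval for $\log\gamma_1$. The minimax error $R_n^*$ is the infimum of $R_n(\widehat\gamma_1)$ over all estimators based on the whole sample.

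Our estimators weight the log-spacings and the running proportions separately. Take knots $u_0<\dots<u_J$ and step functions $\phi,\psi$ with values $\phi_j,\psi_j$ on $(u_{j-1},u_j]$. We require that $(\phi,\psi)=(0,1)$ on $(-\infty,u_0]$, that $(\phi,\psi)=(0,0)$ on $(u_J,\infty)$, and that $\int\phi=1$. With $k_j:=\lfloor ke^{-u_j}\rfloor$, $\psi_0:=1$ and $\psi_{J+1}:=0$, define
$$\widetilde\gamma_1:=\frac{\sum_{j=1}^J\phi_j\log(Z_{n-k_j:n}/Z_{n-k_{j-1}:n})}{\sum_{j=0}^J(\psi_j-\psi_{j+1})\,\widehat p_{k_j}},\tag{1.6}$$
and set $\widetilde\gamma_1:=1$ if this ratio is not a positive number.

Section 2 states the results, and Section 3 gives examples and compares the constants. The theorems are proved in Section 4, with the help of three lemmas collected in the Appendix.

## 2. Main results

Integrals without limits are taken over $\mathbb R$. Put
$$\beta:=-\max(\nu,\nu_1),\qquad B_2(v):=\int_v^\infty\frac{B(t)+B_1(t)}{t}\,dt.$$
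In Theorems 2.1–2.3, whenever $B_2$ is finite, $k=k_n$ denotes an integer sequence such that
$$\sqrt k\,B_2(n/k)\to1.\tag{2.1}$$
One may take the smallest $k$ for which the left-hand side is at least $1$. Necessarily $k\to\infty$ and $k/n\to0$.

When $\beta>0$ we assume that
$$B(v)/(B(v)+B_1(v))\to\ell\in[0,1],\qquad v\to\infty,\tag{2.2}$$
and we write $L:=\beta\ell$ and $L_1:=\beta(1-\ell)$. Condition (2.2) holds automatically with $\ell=0$ if $\nu<\nu_1$, and with $\ell=1$ if $\nu_1<\nu$. For two functions $\phi,\psi$, set
$$b:=\int e^{-\beta u}\{L|1-\phi-\psi|+L_1|1-\psi|\}\,du,\qquad\sigma^2:=\int e^u\Big\{\phi^2+\frac{q_0}{p_0}\psi^2\Big\}\,du.$$
A measurable pair $(\phi,\psi)$ is *admissible* if it equals $(0,1)$ near $-\infty$, $\sigma<\infty$ and $\int\phi=1$. Define
$$b_*:=\frac{1+\beta}{1+2\beta},\qquad V:=\inf\frac{\sigma^2}{2b_*}\Big(\frac b{b_*}\Big)^{1/\beta},\qquad C_\beta:=\Big\{(1+\beta)^{1+\beta}\Big(\frac{1+2\beta}{2\beta^2}\Big)^{\beta}\Big\}^{1/(1+2\beta)},$$
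where the infimum is over admissible pairs.

**Theorem 2.1.** *Assume that $\beta>0$ and that (2.2) holds. Then $V>0$ and*
$$\sqrt k\,R_n^*\to C_\beta\,(z^2V)^{\beta/(1+2\beta)}.$$
*For every $\epsilon>0$ there is an estimator (1.6) for which $\limsup\sqrt kR_n(\widetilde\gamma_1)$ exceeds this limit by at most $\epsilon$. Moreover,*
$$V=q_0/p_0\ \text{ if }\ell=0,\qquad V=q_0\ \text{ if }\ell=1.$$

For $0<\ell<1$, the proof of Lemma 6.1 gives the optimal weights in terms of the root of one scalar equation.

We next consider estimators that use the data only through the estimated hazard of $X$. For $p\in(p_0,1)$, take the Pareto model
$$\overline F(t)=t^{-p},\qquad\overline G(t)=t^{-q},\qquad t\ge1,\tag{2.3}$$
and put $T_i:=\log(kZ_i/n)$. We say that $\widehat\gamma_1$ is of *Kaplan–Meier type* if, in each model (2.3),
$$\sqrt k\log\frac{\widehat\gamma_1}{\gamma_1}=\frac1{\sqrt k}\sum_{i=1}^n\Big\{\int_{-\infty}^{T_i}K(u)\,du-\frac{\delta_i}pK(T_i)\Big\}+o_{\mathbb P}(1)\tag{2.4}$$
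for some $K\in L^2(e^{-u}du)$ that vanishes near $-\infty$ and may depend on $p$.

The sum in (2.4) is an integral against the martingale of the uncensored observations. This is the form obtained by linearizing a Kaplan–Meier or Nelson–Aalen tail functional. For instance, the adapted Hill estimator with $\lfloor ke^{-u_0}\rfloor$ order statistics has $K=e^{u_0}\mathbf 1_{(u_0,\infty)}$.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, every estimator of Kaplan–Meier type satisfies*
$$\liminf_{n\to\infty}\sqrt k\,R_n(\widehat\gamma_1)\ge C_\beta\,(z^2V^{KM})^{\beta/(1+2\beta)},\qquad V^{KM}:=\frac1{p_0}\Big(1-\frac{\beta\ell}{1+\beta}\Big)^{1/\beta}.$$
*Furthermore, $V<V^{KM}$ for all $\beta>0$, $\ell\in[0,1]$ and $p_0\in(0,1)$.*

The third theorem covers a null second-order parameter.

**Theorem 2.3.** *Assume that $\beta=0$.*

*(i) If $B_2$ is finite, then $\sqrt kR_n^*\to1$. Thus $R_n^*\sim B_2(n/k)$, which is of larger order than $B(n/k)+B_1(n/k)$.*

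*(ii) If $B_2$ is infinite, then $R_n^*\to\frac12\log(1/p_0)$. This limit is attained by $\widehat\gamma^{(H)}_{\lfloor\sqrt n\rfloor}/\sqrt{p_0}$, which ignores the censoring indicators.*

The last theorem returns to a fixed model and to the assumptions (1.2). It needs neither densities nor the functions $B,B_1$. Let $m:=\lfloor k\log(n/k)\rfloor$. Let $W$ be the $(m+1)$th largest uncensored observation, and let $\widehat\gamma^{(1)}_m$ be Hill's estimator computed from the $m$ uncensored observations above $W$. Put
$$\widehat\gamma_1^{(a)}:=\frac{\widehat\gamma^{(H)}_m}{\widehat p_k},\qquad\widehat\gamma_1^{(b)}:=\widehat\gamma^{(1)}_m\Big\{1+\frac{k(1-\widehat p_k)}{\widehat N}\Big\},\qquad\widehat N:=m\Big(\frac{Z_{n-k:n}}W\Big)^{-1/\widehat\gamma^{(1)}_m}.$$
In $\widehat\gamma_1^{(b)}$, the number of uncensored extremes is extrapolated from a lower threshold, in the manner of Weissman (1978).

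**Theorem 2.4.** *Assume (1.1) and (1.2), with $k\to\infty$, $k/n\to0$ and $\sqrt kA_2(h)\to\lambda_2$.*

*(i) If $\nu<\nu_1$, then $\sqrt k(\widehat\gamma_1^{(a)}-\gamma_1)\overset{\mathcal D}\to\mathcal N\big(-\gamma_1\lambda_2/p,\ (1-p)\gamma_1^2/p\big)$.*

*(ii) If $\nu_1<\nu$, then $\sqrt k(\widehat\gamma_1^{(b)}-\gamma_1)\overset{\mathcal D}\to\mathcal N\big(-\gamma_1\lambda_2/p,\ (1-p)\gamma_1^2\big)$.*

**Remark 2.1.** By Lemma 6.3, $R_n$ does not change if $\mathcal M$ is restricted to models in which $\overline H$ and $\overline H^{(1)}$ are second-order regularly varying with parameters exactly $\nu$ and $\nu_1$. When $B_2$ is finite, these models satisfy all of (1.2) for the sequence (2.1). The lower bounds therefore apply within the framework of Brahimi et al. (2018).

**Remark 2.2.** The function $B_2$ bounds $A_2/p$ up to a factor $1+o(1)$; see (4.1). For $\beta>0$ it has the same order as $B+B_1$. For $\beta=0$, Theorem 2.3 shows that no estimator has a uniform $\sqrt k$ rate under the conditions on $A$ and $A_1$ alone. In particular, take bounds of order $1/\log v$, which is the second-order rate of the log-gamma law. Then $\gamma$ can be estimated with uniform consistency over $\mathcal M$, but $\gamma_1$ cannot.

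**Remark 2.3.** We do not use (1.3) as a benchmark because, as written, it is not consistent. All its terms are non-negative. When $\delta_{[n:n]}=0$, the term $i=1$ contributes $\log(Z_{n-1:n}/Z_{n-k:n})$, which tends to infinity in probability. This event has probability $1-\mathbf E[(\overline H^{(1)}/\overline H)(Z_{n-1:n})]\to1-p$.

## 3. Examples and comparison

If $F$ and $G$ are chosen separately in Hall's class, then $\nu=\nu_1$ unless their second-order terms cancel. Unequal parameters arise naturally when the model is specified through the observable laws, and every continuous specification corresponds to some independent pair $(X,Y)$ (Tsiatis, 1975). Two examples with $\gamma=1$ are the following.

- If $\overline H^{(1)}(t)=p(1+t^2)^{-1/2}$ and $\overline H(t)=\overline H^{(1)}(t)+q(1+t)^{-1}$, then $\nu_1=-2<\nu=-1$.
- If $\overline H(t)=(1+t^2)^{-1/2}$ and $\overline H^{(1)}=p\overline H+c\overline H^2$ with $0<c<q/2$, then $\nu=-2<\nu_1=-1$.

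When $B$ and $B_1$ are powers, $R_n^*$ is asymptotically proportional to $(V/n)^{\beta/(1+2\beta)}$. Hence $V/V^{KM}$ is an upper bound on the efficiency, in terms of sample size, of every estimator of Kaplan–Meier type. It equals
$$1-p_0\ \text{ if }\nu<\nu_1,\qquad p_0(1-p_0)(1+\beta)^{1/\beta}<e/4\ \text{ if }\nu_1<\nu.$$
The table gives its values for $\beta=1$. The proportions $0.28$ and $0.40$ are those reported by Brahimi et al. (2018) for the Aids and car insurance data.

| $p_0$ | $0.28$ | $0.40$ | $0.70$ |
|---|---|---|---|
| $\nu<\nu_1$ | $0.72$ | $0.60$ | $0.30$ |
| $\nu_1<\nu$ | $0.40$ | $0.48$ | $0.42$ |

The loss can also be large when $\nu=\nu_1$. Let $\beta=1$ and $B=B_1$, so that $V^{KM}=3/(4p_0)$, and let $\phi^*,\psi^*$ be as in (4.3) below.

- The pair $(\phi^*,\mathbf 1_{(-\infty,D]})$ has $b\to1/6$ as $D\to\infty$. For fixed $D$, $\sigma^2\to2b_*$ as $p_0\to1$. Hence $\limsup_{p_0\to1}V/V^{KM}\le1/3$.
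- Take $\psi=\psi^*$. Let $\phi$ equal $1-\psi^*$ up to $D$, a constant on $(D,D+1]$ chosen so that $\int\phi=1$, and zero afterwards. Then $b\to b_*/2$ as $D\to\infty$. For fixed $D$, $p_0\sigma^2\to2b_*$ as $p_0\to0$. Hence $\limsup_{p_0\to0}V/V^{KM}\le2/3$.

## 4. Proofs

### 4.1. Preliminaries

The variables $S_i:=-\log\overline H(Z_i)$ are standard exponential. For a model in $\mathcal M$, the equation $\overline H(t)=e^{-s}$ has a unique solution $t(s)$ once $s$ exceeds a constant depending only on $B$ and $v_0$. Let $\xi(s)$ and $\eta(s)$ be the two quantities inside the absolute values in (1.4), evaluated at $t(s)$. Put
$$\Pi(s):=\mathbb P(\delta=1\mid S>s),\qquad\pi(s):=\mathbb P(\delta=1\mid S=s).$$
Then $|\xi(s)|\le B(e^s)$, $|\eta(s)|\le B_1(e^s)$ and, almost everywhere,
$$(\log t)'=\frac\gamma{1-\xi},\qquad(\log\Pi)'=\frac{\eta-\xi}{1-\xi},\qquad\pi=\Pi\,\frac{1-\eta}{1-\xi}.\tag{4.1}$$

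Conversely, let $\gamma$, $\Pi(0)$ and $t(0)=1$ be given, together with functions $\xi,\eta$ on $(0,\infty)$ that are bounded by $1/2$ and tend to zero. If $\pi\le1$, then (4.1) defines a law for $(Z,\delta)$. This law is generated by
$$\overline F(t):=\exp\Big\{\int_0^t\frac{d\overline H^{(1)}}{\overline H}\Big\},\qquad\overline G:=\overline H/\overline F.$$
The hazard rates of $\log X$ and $\log Y$ are $\pi(1-\xi)/\gamma$ and $(1-\pi)(1-\xi)/\gamma$. Thus (1.1) holds with $p=\Pi(\infty)$, provided that this limit exists in $(0,1)$.

Lower bounds on $R_n^*$ will come from pairs of models in $\mathcal M$, with indices $\gamma_1^\pm$ and sample laws $\mathbb P_\pm$. We have
$$\log(\gamma_1^+/\gamma_1^-)>2r\quad\text{and}\quad\int\min(d\mathbb P_+,d\mathbb P_-)>2\alpha\quad\Longrightarrow\quad R_n^*\ge r,\tag{4.2}$$
where the integral is over the sample space. Indeed, the events $\{\widehat\gamma_1>e^r\gamma_1^-\}$ and $\{\widehat\gamma_1<e^{-r}\gamma_1^+\}$ cover that space.

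We write $s_n:=\log(n/k)$. For $\beta>0$ we also use
$$\phi^*(u):=\frac{1+\beta}\beta e^{-u}(1-e^{-\beta u})_+,\qquad\psi^*(u):=\min(1,e^{-(1+\beta)u}).\tag{4.3}$$
The first function corresponds to the optimal kernel of Csörgő et al. (1985). Direct integration gives $\int\phi^*=1$, $1-\phi^*(u)-\psi^*(u)=\int_{-\infty}^u\phi^*$, and
$$\beta\int e^{-\beta u}(1-\psi^*)=b_*,\qquad\int e^{-\beta u}\phi^*=\frac1{1+2\beta},\qquad\int e^u(\phi^*)^2=\int e^u(\psi^*)^2=2b_*.\tag{4.4}$$

A *perturbation* is a triple $(a,x,y)$, formed by a real number and two measurable functions, such that $|x(u)|+|y(u)|=O(e^u)$ as $u\to-\infty$ and
$$|x(u)-a|\le Le^{-\beta u},\qquad|y(u)-a|\le L_1e^{-\beta u},\qquad u\in\mathbb R.\tag{4.5}$$
The functions $x$ and $y$ will describe changes in the local indices of $\overline H$ and $\overline H^{(1)}$. We put
$$w(u):=\int_{-\infty}^u(x-y),\qquad\chi:=y+w,\qquad\theta:=a+w(\infty),$$
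$$I(p):=\int e^{-u}\Big\{x^2+\frac pq(x-y)^2\Big\}du,\qquad I^{KM}(p):=p\int e^{-u}\chi^2\,du.$$
Two operations on perturbations are needed.

*Shifting.* The triple $e^{-\beta\tau}(a,x(\cdot-\tau),y(\cdot-\tau))$ is again a perturbation. This operation multiplies $\theta$ by $e^{-\beta\tau}$, and it multiplies $I$ and $I^{KM}$ by $e^{-(1+2\beta)\tau}$.

*Truncating.* Set $x=y=0$ on $(-\infty,-D)$ and $x=y=a$ on $(D,\infty)$, and then multiply the triple by some $c\in(0,1)$. For large $D$, the result satisfies (4.5) with $cL$ and $cL_1$ in place of $L$ and $L_1$. This is also true when $L$ or $L_1$ is zero, since then $a=0$. We call the result a *truncated perturbation*. By dominated convergence, its values of $\theta$, $I$ and $I^{KM}$ tend to $c\theta$, $c^2I$ and $c^2I^{KM}$ as $D\to\infty$.

### 4.2. Proof of Theorem 2.1

Let $\omega(z):=\inf(b+z\sigma)$, the infimum being over admissible pairs. Lemma 6.1 identifies $\omega(z)$ with the stated limit, shows that step functions suffice, and gives the assertions on $V$. It remains to prove the two statistical bounds.

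**Upper bound.** Fix a pair of step functions as in (1.6). Take any sequence of models in $\mathcal M$. After passing to a subsequence, their proportions $p$ converge to some $p_\infty\in[p_0,1]$.

Put $\xi_n(u):=\sqrt k\,\xi(s_n+u)$ and $\eta_n(u):=\sqrt k\,\eta(s_n+u)$. By (2.1), (2.2) and Proposition 6.1,
$$\sqrt kB(e^{s_n+u})\to Le^{-\beta u},\qquad\sqrt kB_1(e^{s_n+u})\to L_1e^{-\beta u}\tag{4.6}$$
locally uniformly. On $[u_0-1,\infty)$, both sequences are dominated by a multiple of $e^{-\beta u/2}$.

Let $E_j:=S_{n-k_j:n}-s_n$. By Rényi's representation, $E_j=u_j+O_{\mathbb P}(k^{-1/2})$. Moreover, the variables $\sqrt k\{E_j-E_{j-1}-(u_j-u_{j-1})\}$ are independent and asymptotically $\mathcal N(0,e^{u_j}-e^{u_{j-1}})$. The first identity in (4.1) then shows that the numerator of (1.6) equals
$$\gamma\Big\{1+k^{-1/2}\Big(N_{n1}+\int\phi\,\xi_n\Big)+O_{\mathbb P}(k^{-1})\Big\},$$
where $N_{n1}$ is a function of the $S_i$ and $N_{n1}\overset{\mathcal D}\to\mathcal N(0,\int e^u\phi^2)$.

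For the denominator, the other two identities give, uniformly in $u\ge u_0-1$,
$$\frac{\Pi(s_n+u)}p=1+k^{-1/2}\int_u^\infty(\xi_n-\eta_n)+O(k^{-1}),\qquad\pi(s_n+u)=p+O(k^{-1/2}).$$
Given $E_j$, the $k_j$ larger observations form an independent sample from the conditional law. The average of $\pi$ over them therefore has mean $\Pi(s_n+E_j)$, and its variance is $O(k^{-2})$ on $\{E_j\ge u_0-1\}$. Hence
$$\frac{\widehat p_{k_j}}p=1+k^{-1/2}\Big\{\zeta_j+\int_{u_j}^\infty(\xi_n-\eta_n)\Big\}+O_{\mathbb P}(k^{-1}),$$
where
$$\zeta_j:=\frac{\sqrt k}{pk_j}\sum_{i=1}^{k_j}\{\delta_{[n-i+1:n]}-\pi(S_{n-i+1:n})\}.$$
Given all the $S_i$, the summands are independent, centred and bounded. The vector $(\zeta_j)$ is thus asymptotically normal and independent of $N_{n1}$, with covariances $e^{\min(u_i,u_j)}(1-p_\infty)/p_\infty$.

Since $\sum_j(\psi_j-\psi_{j+1})\mathbf 1\{u\le u_j\}=\psi(u)$, combining the two expansions gives
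$$\sqrt k\log\frac{\widetilde\gamma_1}{\gamma_1}=N_n+\int\{(\phi+\psi-1)\xi_n+(1-\psi)\eta_n\}+o_{\mathbb P}(1).$$
Here $N_n$ is asymptotically centred normal, with variance
$$\int e^u\Big\{\phi^2+\frac{1-p_\infty}{p_\infty}\psi^2\Big\}\le\sigma^2.$$
By (4.6) and dominated convergence, the absolute value of the bias integral has upper limit at most $b$.

For any $r>b+z\sigma$, both probabilities in (1.5), taken at $r/\sqrt k$, therefore have upper limit at most $\Phi(-(r-b)/\sigma)<\alpha$. The sequence of models was arbitrary, so $\limsup\sqrt kR_n(\widetilde\gamma_1)\le b+z\sigma$.

**Lower bound.** Let $0<r<\omega(z)$. Lemma 6.1 provides a perturbation with $\theta=\omega(z)$ and $I(p_0)=z^2$. Truncate it, choosing first $c$ close to $1$ and then $D$ large, and take $p>p_0$ close to $p_0$. We obtain a truncated perturbation with $\theta>r$ and $I:=I(p)<z^2$.

For the models of Lemma 6.2, $\sqrt k\log(\gamma_1^+/\gamma_1^-)\to2\theta$. With $N\sim\mathcal N(0,I)$, Fatou's lemma gives
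$$\liminf\int\min(d\mathbb P_+,d\mathbb P_-)\ge\mathbf Ee^{-|N|-I/2}=2\Phi(-\sqrt I)>2\alpha.$$
By (4.2), $\sqrt kR_n^*\ge r$ for all large $n$. ∎

### 4.3. Proof of Theorem 2.2

Let $a:=\min(L,L_1)$ and define
$$(x,y)(u):=\begin{cases}\big(0,\ -(L_1-a)e^u\big),&u<0,\\ \big(a+Le^{-\beta u},\ a-L_1e^{-\beta u}\big),&u\ge0.\end{cases}$$
For $u<0$ we have $|x-a|\le L$ and $|y-a|\le L_1$, so this is a perturbation. Using $L+L_1=\beta$, we find
$$\theta=1+L_1,\qquad\chi(u)=\theta\,(1-e^{-\beta u})_+,\qquad I^{KM}(p_0)=\frac{2p_0\beta^2\theta^2}{(1+\beta)(1+2\beta)}.$$
Shift it so that $I^{KM}(p_0)$ becomes $z^2$. The new value of $\theta$ is
$$\theta\,\{z^2/I^{KM}(p_0)\}^{\beta/(1+2\beta)}=C_\beta(z^2V^{KM})^{\beta/(1+2\beta)}.$$
Let $r>0$ be smaller than this number. As in Section 4.2, there are a truncated perturbation and a value $p>p_0$ such that $\theta>r$ and $I^{KM}(p)\le z^2$.

Take $K$ from (2.4) for this $p$, and put
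$$\varsigma^2:=p^{-1}\int K^2e^{-u},\qquad\mu:=\int K\chi e^{-u}.$$
The Cauchy–Schwarz inequality gives $\mu\le z\varsigma$. By Lemma 6.2 and Le Cam's third lemma (van der Vaart, 1998, Example 6.7), under $\mathbb P_+$,
$$\sqrt k\log(\widehat\gamma_1/\gamma_1^+)\overset{\mathcal D}\to\mathcal N(\mu-\theta,\varsigma^2).$$
The probability that the left-hand side is below $-r$ tends to $\Phi((\theta-r-\mu)/\varsigma)>\alpha$, or to $1$ if $\varsigma=0$. Hence $\sqrt kR_n(\widehat\gamma_1)\ge r$ for large $n$, which proves the bound.

We now compare the constants. By (4.4), the pair $(\phi^*,\psi^*)$ has
$$b=b_*\Big(1-\frac{\beta\ell}{1+\beta}\Big),\qquad\sigma^2=\frac{2b_*}{p_0},$$
so it gives the value $V^{KM}$ in the definition of $V$. Replace $\phi^*$ by $\phi^*+\epsilon(\mathbf 1_{(1,2]}-\mathbf 1_{(2,3]})$, for a small $\epsilon>0$. The pair remains admissible. Since $1-\phi^*-\psi^*$ is positive on $[1,3]$ and $e^{-\beta u}$ decreases, $b$ does not increase. Since $e^u\phi^*$ is strictly increasing on $[1,3]$, $\sigma^2$ strictly decreases. Therefore $V<V^{KM}$. ∎

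### 4.4. Proof of Theorem 2.3

Let $j\to\infty$ with $j/n\to0$. Two facts hold uniformly over $\mathcal M$.

- By (4.1), with probability tending to one, $\widehat\gamma^{(H)}_j/\gamma$ is the mean of $j$ independent standard exponential variables, multiplied by $1+O(B(e^{S_{n-j:n}}))$.
- Given $S_{n-j:n}$, the variable $j\widehat p_j$ is binomial with success probability $\Pi(S_{n-j:n})$.

**(i)** By Proposition 6.1, $B_2$ is slowly varying and $B+B_1=o(B_2)$. By (4.1), $|\log(\Pi(s)/p)|\le(1+o(1))B_2(e^s)$. Take $j=dk$ with a fixed integer $d$. The two facts above and Chebyshev's inequality give
$$\limsup\sqrt k\,R_n(\widehat\gamma^{(H)}_j/\widehat p_j)\le1+Cd^{-1/2},$$
where $C$ depends only on $\alpha$ and $p_0$. Letting $d\to\infty$ gives $\limsup\sqrt kR_n^*\le1$.

For the lower bound, fix $p\in(p_0,1)$. Use (4.1) with $\gamma=1$, $\Pi(0)=p$ and
$$\xi(s)=\pm B(e^s)\mathbf 1\{s>s_n\},\qquad\eta(s)=\mp B_1(e^s)\mathbf 1\{s>s_n\}.$$
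The functions $\Pi$ and $\pi$ tend to $p$ uniformly as $n\to\infty$, so both models lie in $\mathcal M$ for large $n$. Their indices satisfy $\log(p\gamma_1^\pm)\sim\pm B_2(n/k)$.

Their two hazard rates $\lambda_1,\lambda_0$ coincide with those of (2.3), namely $\lambda_1^0=p$ and $\lambda_0^0=q$, up to $s_n$. Beyond that point they differ from them by at most a constant times $(B+B_1)(n/k)\,(1+s-s_n)$. The Kullback–Leibler divergence of one observation from the model (2.3) is
$$\sum_{i=0}^1\int_1^\infty\overline H\,\lambda_i^0\,f(\lambda_i/\lambda_i^0)\,\frac{dt}t,\qquad f(v):=v\log v-v+1\le(v-1)^2.$$
For the whole sample it is thus $O(k(B+B_1)^2(n/k))=o(1)$. By Pinsker's inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ tends to zero. Then (4.2) gives $\liminf\sqrt kR_n^*\ge1$.

**(ii)** Hill's estimator is uniformly consistent for $\gamma$ in relative error, and $\gamma<\gamma_1<\gamma/p_0$. This gives the upper bound for the stated estimator.

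For the lower bound, let $p_0<p'<p''<1$. The first model is (2.3) with $p=p''$. The second has $\gamma=1$ and $\Pi(0)=p''$. In it, $\xi=B(e^s)$ and $\eta=-B_1(e^s)$ from $s=2\log n$ until $\Pi$ reaches $p'$, and $\xi=\eta=0$ elsewhere. The value $p'$ is reached because $B_2$ is infinite.

For large $n$ both models lie in $\mathcal M$. They differ only on $\{Z>n^2\}$, so their sample laws are within $1/n$ in total variation. By (4.2), $\liminf R_n^*\ge\frac12\log(p''/p')$. Letting $p'\downarrow p_0$ and $p''\uparrow1$ ends the proof. ∎

### 4.5. Proof of Theorem 2.4

We use three standard facts about a tail $\overline Q\in2\mathcal{RV}_{(-1/\gamma,\rho)}(A_Q)$; see de Haan and Ferreira (2006), Section 2.3 and Theorem 3.2.5.

- The convergence in the definition is locally uniform in $x$.
- If $\rho<0$, then $\overline Q(t)=ct^{-1/\gamma}\{1+O(A_Q(t))\}$ for some $c>0$.
- If $m\to\infty$, $m/n\to0$ and $\sqrt mA_Q(U_Q(n/m))\to0$, then Hill's estimator based on the top $m$ of $n$ observations has error $O_{\mathbb P}(m^{-1/2})$.

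Let $\widetilde A$ be whichever of $A,A_1$ has the smaller parameter. Its ratio to the other is, in absolute value, regularly varying with a negative index. Hence $\sqrt k\widetilde A(h)=O((n/k)^{-c})$ for some $c>0$. Since $m/k\sim\log(n/k)$, Proposition 6.1 gives
$$\sqrt m\,\widetilde A(U_H(n/m))\to0.\tag{4.7}$$

Put $P_n:=(\overline H^{(1)}/\overline H)(Z_{n-k:n})$. We have $Z_{n-k:n}/h\overset{\mathbb P}\to1$, so local uniformity and (1.2) give $P_n=p+A_2(h)+o_{\mathbb P}(k^{-1/2})$. Therefore
$$\sqrt k\,(\gamma/P_n-\gamma_1)\overset{\mathbb P}\to-\gamma_1\lambda_2/p.\tag{4.8}$$
Given $Z_{n-k:n}$, the variable $k\widehat p_k$ is binomial with parameters $k$ and $P_n$. It follows that
$$\Xi_n:=\sqrt k\Big\{\frac nk\overline H(Z_{n-k:n})-1\Big\},\qquad\Xi_n':=\sqrt k\,(\widehat p_k-P_n)$$
converge jointly to independent $\mathcal N(0,1)$ and $\mathcal N(0,pq)$ variables.

**(i)** By (4.7), $\widehat\gamma^{(H)}_m=\gamma+o_{\mathbb P}(k^{-1/2})$. Hence $\sqrt k(\widehat\gamma_1^{(a)}-\gamma/P_n)=-\gamma_1\Xi_n'/p+o_{\mathbb P}(1)$, and (4.8) gives the result.

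**(ii)** The number of uncensored observations is $n\mathbb P(\delta=1)+O_{\mathbb P}(\sqrt n)$. Given this number, they form an independent sample whose tail is proportional to $\overline H^{(1)}$. Thus $W/U_H(n/m)\overset{\mathbb P}\to p^\gamma$, and with (4.7) we get
$$\widehat\gamma^{(1)}_m=\gamma+O_{\mathbb P}(m^{-1/2}),\qquad n\overline H^{(1)}(W)=m\{1+O_{\mathbb P}(m^{-1/2})\}.$$
Since $\nu_1<0$, the second standard fact and (4.7) give
$$n\overline H^{(1)}(Z_{n-k:n})=m\,(Z_{n-k:n}/W)^{-1/\gamma}\{1+O_{\mathbb P}(m^{-1/2})\}.$$
Now $\log(Z_{n-k:n}/W)=O_{\mathbb P}(\log(m/k))$ and $m^{-1/2}\log(m/k)=o(k^{-1/2})$. Consequently
$$\widehat N=n\overline H^{(1)}(Z_{n-k:n})\{1+o_{\mathbb P}(k^{-1/2})\}=kP_n\{1+k^{-1/2}\Xi_n+o_{\mathbb P}(k^{-1/2})\}.$$
Substituting this into the definition of $\widehat\gamma_1^{(b)}$ yields
$$\sqrt k\,(\widehat\gamma_1^{(b)}-\gamma/P_n)=-\gamma_1(\Xi_n'+q\,\Xi_n)+o_{\mathbb P}(1).$$
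The limiting variance is $\gamma_1^2(pq+q^2)=q\gamma_1^2$, and (4.8) gives the mean. ∎

## 5. Concluding notes

Under second-order bounds on $\overline H$ and $\overline H^{(1)}$ with $B_2$ finite, the largest $\sqrt k$ rate allowed by (1.2) throughout the class cannot be improved, and Theorems 2.1 and 2.3 give the exact constants. When both second-order parameters are negative, reaching the constant requires more than the estimated hazard of $X$. This supports the use of running proportions proposed by Brahimi et al. (2018), although with different weights.

The gain is a consequence of placing the assumptions on the observable tails. We claim no such gain when $F$ and $G$ are constrained separately. The optimal weights depend on $B$, $B_1$, $p_0$ and $\alpha$, and Theorem 2.4 requires knowing which of $\nu,\nu_1$ is smaller. Adaptation to these quantities and finite-sample performance are not studied here.

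## 6. Appendix

We first recall the uniform convergence theorem, Potter's bounds and Karamata's theorem (de Haan and Ferreira, 2006, Appendix B.1).

**Proposition 6.1.** *Let $f\in\mathcal{RV}_{(\rho)}$. Then $f(vx)/f(v)\to x^\rho$ locally uniformly in $x>0$. For each $\epsilon>0$, we have $f(vx)/f(v)\le2x^\rho\max(x^\epsilon,x^{-\epsilon})$ whenever $v$ and $vx$ are large enough. If $\rho\le0$ and $g(v):=\int_v^\infty f(t)\,dt/t$ is finite, then $g\in\mathcal{RV}_{(\rho)}$ and $f/g\to-\rho$.*

**Lemma 6.1.** *Let $\beta>0$. For every $z>0$,*
$$\omega(z)=C_\beta(z^2V)^{\beta/(1+2\beta)}>0,$$
*and the infimum defining $\omega(z)$ may be restricted to the step functions of (1.6). There is a perturbation with $I(p_0)=z^2$ and $\theta=\omega(z)$. Finally, $V=q_0/p_0$ if $\ell=0$, and $V=q_0$ if $\ell=1$.*

*Proof.* Translating an admissible pair by $\tau$ multiplies $b$ by $e^{-\beta\tau}$ and $\sigma$ by $e^{\tau/2}$. Since
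$$\min_\tau\,(e^{-\beta\tau}b+e^{\tau/2}z\sigma)=(1+2\beta)\Big\{b\Big(\frac{z\sigma}{2\beta}\Big)^{2\beta}\Big\}^{1/(1+2\beta)},$$
the formula for $\omega$ follows from the definitions of $V$ and $C_\beta$.

Suppose that a pair equals $(0,1)$ to the left of $-D$. On $[-D,\infty)$, step functions with compact support are dense in $L^2(e^udu)$. By the Cauchy–Schwarz inequality, $b$ and $\int\phi$ are continuous in this norm, and so is $\sigma$. Approximating the pair and renormalizing $\phi$ shows that step functions suffice.

For every admissible pair and every perturbation,
$$\theta=\int\{(1-\phi-\psi)(x-a)-(1-\psi)(y-a)\}+\int\{\phi x+\psi(x-y)\}\le b+\sigma\sqrt{I(p_0)}.\tag{6.1}$$
We shall exhibit a perturbation with $\theta>0$ for which (6.1) is an equality, or becomes one along a sequence of pairs. This gives $\theta=\omega(\sqrt{I(p_0)})>0$, and shifting then provides the required perturbation for every $z$.

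*Case $\ell=0$.* Take $a=0$, $x=0$ and $y=-\beta e^u\psi^*$. Then $\theta=1+\beta$ and $I(p_0)=2b_*\beta^2p_0/q_0$. The pair $(\mathbf 1_{(-D-1,-D]},\psi^*)$ has $b=b_*$, and $\sigma^2\to2b_*q_0/p_0$ as $D\to\infty$. The right-hand side of (6.1) tends to $(1+2\beta)b_*=\theta$. These pairs therefore approach the infimum, and $V=q_0/p_0$.

*Case $\ell=1$.* Take $a=0$, $x=\beta e^u\psi^*$ and $y=0$. Then $\theta=1+\beta$ and $I(p_0)=2b_*\beta^2/q_0$. Let
$$(\phi,\psi):=\begin{cases}(0,1),&u\le-D-1,\\(c_D,\,1-c_D),&-D-1<u\le-D,\\(q_0\psi^*,\,p_0\psi^*),&u>-D,\end{cases}$$
where $c_D=O(D)$ is chosen so that $\int\phi=1$. Since $\phi+\psi=\psi^*$, we have $b=b_*$. Also $\sigma^2\to2b_*(q_0^2+q_0p_0)=2b_*q_0$. Again the right-hand side of (6.1) tends to $\theta$, and $V=q_0$.

*Case $0<\ell<1$.* For $a,u\in\mathbb R$, let $g(a,u)$ be the maximum of the strictly concave function
$$(\xi,\eta)\mapsto\xi-\eta-\frac{e^{-u}}2\Big\{(a+\xi)^2+\frac{p_0}{q_0}(\xi-\eta)^2\Big\}\tag{6.2}$$
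over the rectangle $|\xi|\le Le^{-\beta u}$, $|\eta|\le L_1e^{-\beta u}$. The maximizer $(\xi_a(u),\eta_a(u))$ is unique and continuous in $(a,u)$. By the envelope theorem, $\partial g/\partial a=-e^{-u}(a+\xi_a)$.

The unconstrained maximizer is given by $a+\xi=0$ and $\xi-\eta=e^uq_0/p_0$. It lies in the rectangle for all sufficiently negative $u$, uniformly for bounded $a$. It follows by dominated convergence that $\mathcal G(a):=a+\int g(a,u)\,du$ is finite and continuously differentiable. Moreover,
$$g(a,u)\le\frac{q_0e^u}{2p_0}\quad(u<0),\qquad g(a,u)\le\beta e^{-\beta u}-\frac{e^{-u}}2(|a|-\beta)_+^2\quad(u\ge0).$$
Thus $\mathcal G(a)\to-\infty$ as $|a|\to\infty$. At a point $a$ where $\mathcal G$ is maximal,
$$\int e^{-u}(a+\xi_a(u))\,du=1.$$
For this $a$, put
$$x:=a+\xi_a,\qquad y:=a+\eta_a,\qquad\phi:=e^{-u}x,\qquad\psi:=\frac{p_0}{q_0}e^{-u}(x-y).$$
Then $(a,x,y)$ is a perturbation, $(\phi,\psi)$ is admissible, and $\sigma^2=I(p_0)>0$.

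The gradient of (6.2) at its maximizer is $(1-\phi-\psi,\,-(1-\psi))$. By the first-order condition, $(\xi_a,\eta_a)$ also maximizes the corresponding linear form on the rectangle. The first integral in (6.1) therefore equals $b$. The second equals $I(p_0)$, so (6.1) is an equality and $\theta>0$. ∎

**Lemma 6.2.** *Under the assumptions of Theorem 2.1, fix a truncated perturbation and $p\in(p_0,1)$. Let $\mathbb P_0$ be the sample law under (2.3). For large $n$ there are two models in $\mathcal M$, with indices $\gamma_1^\pm$ and sample laws $\mathbb P_\pm$, such that $\sqrt k\log(p\gamma_1^\pm)\to\pm\theta$ and, under $\mathbb P_0$,*
$$\log\frac{d\mathbb P_\pm}{d\mathbb P_0}=\pm\Delta_n-\frac{I(p)}2+o_{\mathbb P}(1).$$
*For any $K$ as in (2.4), $\Delta_n$ and the normalized sum in (2.4) converge jointly to a centred normal law, with variances $I(p)$ and $p^{-1}\int K^2e^{-u}$ and covariance $\int K\chi e^{-u}$.*

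*Proof.* Let $\varepsilon:=\pm k^{-1/2}$. For $u\ge-s_n$, define
$$\overline H(e^{s_n+u}):=\frac kn\exp\Big\{-u+\varepsilon\int_{-\infty}^ux\Big\},\qquad\overline H^{(1)}(e^{s_n+u}):=\frac{pk}n\exp\Big\{-u+\varepsilon\int_{-\infty}^uy\Big\}.$$
The corresponding hazard rates of $\log X$ and $\log Y$ at $s_n+u$ are $pr_1(u)$ and $qr_0(u)$, where
$$r_1=e^{-\varepsilon w}(1-\varepsilon y),\qquad qr_0=1-\varepsilon x-pr_1.$$
Both ratios equal $1$ for $u<-D$. With $\chi_0:=(x-p\chi)/q$ we have, uniformly in $u$,
$$r_1=1-\varepsilon\chi+O(k^{-1}),\qquad r_0=1-\varepsilon\chi_0+O(k^{-1}).$$
For large $n$ the rates are positive, and they are constant beyond $D$, so they define a model satisfying (1.1). Its index $\gamma$ is $(1-\varepsilon a)^{-1}$, and its limiting proportion is $pe^{-\varepsilon w(\infty)}>p_0$. This gives the assertion on $\gamma_1^\pm$.

The two quantities in (1.4) are
$$\frac{\varepsilon(x-a)}{1-\varepsilon a}\qquad\text{and}\qquad\frac{\varepsilon(y-a)}{1-\varepsilon a}.$$
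They vanish for $u>D$. For $|u|\le D$, we have $1/\overline H=e^{s_n+u+o(1)}$, and (1.4) follows from (4.6) and $c<1$. For $u<-D$ the quantities are constant, and (1.4) follows in the same way by the monotonicity of $B$ and $B_1$. If $L$ or $L_1$ is zero, the corresponding quantity vanishes identically. Thus both models lie in $\mathcal M$.

Let $Q(u):=\#\{i:T_i\ge u\}$ and $N_j(u):=\#\{i:T_i\le u,\ \delta_i=j\}$. Under $\mathbb P_0$, the formulas $dM_1:=dN_1-pQ\,du$ and $dM_0:=dN_0-qQ\,du$ define orthogonal martingales. Also
$$\mathbf EQ(u)=ke^{-u},\qquad\mathbf E|Q(u)/k-e^{-u}|\le(e^{-u}/k)^{1/2}.\tag{6.3}$$
The log-likelihood ratio equals
$$\int\log r_1\,dM_1+\int\log r_0\,dM_0-\int\{p(r_1-1-\log r_1)+q(r_0-1-\log r_0)\}\,Q\,du.$$
By Taylor's formula, the martingale isometry and (6.3), this is
$$\pm\Delta_n-\frac12\int e^{-u}(p\chi^2+q\chi_0^2)+o_{\mathbb P}(1),\qquad\Delta_n:=-\frac1{\sqrt k}\Big(\int\chi\,dM_1+\int\chi_0\,dM_0\Big).$$
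Since $\chi-x=w-w'$, we have $p\chi^2+q\chi_0^2=x^2+(p/q)(w-w')^2$. Moreover, $e^{-u}(w^2-2ww')=-(e^{-u}w^2)'$ integrates to zero. Hence
$$\int e^{-u}(p\chi^2+q\chi_0^2)=\int e^{-u}\Big\{x^2+\frac pq(w')^2\Big\}=I(p).$$

The normalized sum in (2.4) equals $-(p\sqrt k)^{-1}\int K\,dM_1$, so the isometry gives the stated variances and covariance. Finally, choose $D'\ge D$ such that $K$ vanishes to the left of $-D'$. The two statistics form $k^{-1/2}$ times a sum of $n$ independent centred vectors. The $i$th vector vanishes unless $T_i>-D'$, an event of probability $ke^{D'}/n$. Given this event, its law has a finite second moment and does not depend on $n$. Lindeberg's condition follows, and with it the joint normality. ∎

**Lemma 6.3.** *For every estimator and every $n$, $R_n(\widehat\gamma_1)$ is unchanged if $\mathcal M$ is restricted to models in which $\overline H$ and $\overline H^{(1)}$ are second-order regularly varying with parameters $\nu$ and $\nu_1$. If $B_2$ is finite, these models satisfy (1.2) for the sequence (2.1).*

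*Proof.* Take a model in $\mathcal M$ and keep it up to a large level $s_1$. Beyond $s_1$, continue it by (4.1) with $\xi(s)=B(e^s)/s^2$ and $\eta(s)=B_1(e^s)/s^2$. As functions of $t$, these remainders are positive and regularly varying with indices $\nu/\gamma$ and $\nu_1/\gamma$. Integrating them over $[t,tx]$ gives the two second-order conditions.

As $s_1\to\infty$, the new limiting proportion $\Pi(s_1)e^{O(1/s_1)}$ tends to $p$. The new model therefore lies in $\mathcal M$ for large $s_1$, and its EVI tends to $\gamma_1$. The sample laws differ by at most $ne^{-s_1}$ in total variation. Since the events in (1.5) involve strict inequalities, any violation of (1.5) persists for large $s_1$.

For the last assertion, integrating (1.4) over $[t,2t]$ gives $A(h)=O(B(n/k))$ and $A_1(h)=O(B_1(n/k))$. By (4.1), $A_2(h)=O(B_2(n/k))$. Proposition 6.1 gives $B+B_1=O(B_2)$, and (2.1) completes the proof. ∎

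## References

Armstrong, T.B., Kolesár, M., 2018. Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Beirlant, J., Guillou, A., Dierckx, G., Fils-Villetard, A., 2007. Estimation of the extreme value index and extreme quantiles under random censoring. *Extremes* 10, 151–174.

Beirlant, J., Worms, J., Worms, R., 2019. Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. *J. Statist. Plann. Inference* 202, 31–56.

Bladt, M., Rodionov, I., 2023. Censored extreme value estimation. arXiv:2312.10499.

Brahimi, B., Meraghni, D., Necir, A., 2015. Gaussian approximation to the extreme value index estimator of a heavy-tailed distribution under random censoring. *Math. Methods Statist.* 24, 266–279.

Brahimi, B., Meraghni, D., Necir, A., Soltane, L., 2018. Tail empirical process and weighted extreme value index estimator for randomly right-censored data. arXiv:1801.00572.

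Cheng, P.E., Lin, G.D., 1987. Maximum likelihood estimation of a survival function under the Koziol–Green proportional hazards model. *Statist. Probab. Lett.* 5, 75–80.

Csörgő, S., Deheuvels, P., Mason, D., 1985. Kernel estimates of the tail index of a distribution. *Ann. Statist.* 13, 1050–1077.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Drees, H., 1998. Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.* 26, 434–448.

Drees, H., 2001. Minimax risk bounds in extreme value theory. *Ann. Statist.* 29, 266–294.

Einmahl, J.H.J., Fils-Villetard, A., Guillou, A., 2008. Statistics of extremes under random censoring. *Bernoulli* 14, 207–227.

de Haan, L., Ferreira, A., 2006. *Extreme Value Theory: An Introduction.* Springer.

Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

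Necir, A., Guesmia, N.E., Meraghni, D., 2026. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Tsiatis, A., 1975. A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72, 20–22.

van der Vaart, A.W., 1998. *Asymptotic Statistics.* Cambridge University Press.

Weissman, I., 1978. Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* 73, 812–815.

Worms, J., Worms, R., 2014. New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. *Extremes* 17, 337–358.
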